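# THE COMPLEXITY OF THE $R_0$-, $R_\#$- AND $R_\dagger$-PROPERTIES IN SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every linear operator on the real symmetric matrices is a signed sum of multiplicative transformations $X\mapsto AXA^T$. For rational data and each fixed number of terms of each sign, we classify the complexity of the $R_0$-property and of its singular versions $R_\#$ and $R_\dagger$. Each case is solvable in polynomial time, equivalent to strict feasibility of linear matrix inequalities, or complete for the universal theory of the reals, $\forall\mathbb R$. For $X\mapsto AXB^T+BXA^T$, all three properties are $\forall\mathbb R$-complete and the $Q$-property is $\forall\mathbb R$-hard. For $X\mapsto AXA^T+BXB^T$, the $R_0$-property can be tested in polynomial time, but both singular versions are $\forall\mathbb R$-complete. The $P$- and $GUS$-properties are $\forall\mathbb R$-complete for monotone operators with twelve terms of each sign.

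**Keywords:** $R_0$-operator; $R_\#$-operator; $Q$-property; semidefinite linear complementarity problems; existential theory of the reals.

**MSC:** 90C33; 68Q17; 15A09

## 1. INTRODUCTION

Let $S^n$ be the space of real symmetric matrices of order $n$ with the trace inner product, and write $X\ge0$ when $X\in S^n$ is positive semidefinite. Given a linear operator $T$ on $S^n$ and $Q\in S^n$, the problem $SDLCP(T,Q)$ asks for $X$ with
$$X\ge0,\qquad Y=T(X)+Q\ge0,\qquad \langle X,Y\rangle=0 .$$
It is *feasible* if the first two conditions can be met. We call $T$ a *$Q$-operator* if the problem is always solvable, and a *$Q_0$-operator* if it is solvable whenever it is feasible. Following Sivakumar [14], $T$ is an *$R_0$-operator relative to a subspace $M$* if $M$ contains no nonzero solution of $SDLCP(T,0)$. Taking for $M$ the whole space, the range of $T$, or the range of its adjoint gives the *$R_0$-*, *$R_\#$-* and *$R_\dagger$-operators*, respectively.

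Explicit tests are known for the multiplicative, Lyapunov and Stein transformations
$$M_A(X)=AXA^T,\qquad L_A(X)=AX+XA^T,\qquad S_A(X)=X-AXA^T .$$
The $Q$-property of $L_A$ and of $S_A$ amounts to positive stability and to Schur stability of $A$, respectively [7], [6]. For $M_A$, both the $R_0$-property and the $Q$-property amount to definiteness of $A$ [3], [1]. It is shown in [14] that $M_A$ is an $R_\#$-operator exactly when $A$ is definite on its range, and [15] studies the $Q_0$-property of rank-one multiplicative maps.

In this article we determine how far such tests can extend. Say that $T$ has *type $(p,q)$* if it is given as
$$T=M_{A_1}+\dots+M_{A_p}-M_{B_1}-\dots-M_{B_q},$$
where zero terms are allowed. Every operator has some type, and $L_A$ and $S_A$ have type $(1,1)$. Our main result, Theorem 4.14, is the following classification. The type is fixed, the matrices are rational, and $n$ is part of the input.

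| Type | $R_0$ | $R_\#$ | $R_\dagger$ | $R_0$ relative to a given $M$ |
|---|---|---|---|---|
| $(1,0)$ | polynomial | polynomial | polynomial | $\forall\mathbb R$ |
| $(0,1)$ | polynomial | polynomial | always holds | LMI |
| $p\ge2,\ q=0$ | polynomial | $\forall\mathbb R$ | $\forall\mathbb R$ | $\forall\mathbb R$ |
| $p=0,\ q\ge2$ | polynomial | LMI | always holds | LMI |
| $p\ge1,\ q\ge1$ | $\forall\mathbb R$ | $\forall\mathbb R$ | $\forall\mathbb R$ | $\forall\mathbb R$ |

Here "$\forall\mathbb R$" means complete for that class, and "LMI" means polynomial-time equivalent to strict feasibility of a linear matrix inequality. The polynomial entries follow readily from known results. The contribution lies in the lower bounds, which show in particular that the range restriction of [14] can turn a tractable question into a $\forall\mathbb R$-complete one.

For the classical linear complementarity problem, failure of any of these four properties is witnessed by a rational vector of polynomial size. The corresponding questions therefore lie in co-NP, and related matrix classes are known to be co-NP-complete [4], [16]. For sums of multiplicative transformations with an unbounded number of terms, Gaubert and Qu [5] proved NP-hardness of a different property, strict positivity. Hardness for $\forall\mathbb R$ says more than such results. Unless $\mathrm{NP}=\exists\mathbb R$, it excludes even a criterion made of exponentially many polynomial-time tests, such as the principal minor test for $P$-matrices.

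Type $(1,1)$ is treated in Section 3. Theorem 3.7 encodes any system of homogeneous quadratic equations in such an operator, and Theorem 3.10 shows that the $Q$- and $Q_0$-properties are $\forall\mathbb R$-hard as well. Singular operators with two terms of equal sign are the subject of Theorems 4.12 and 4.13. The $P$- and $GUS$-properties are settled in Theorem 5.15.

## 2. PRELIMINARIES

The range, null space and adjoint of a matrix or operator are denoted by $R(\cdot)$, $N(\cdot)$ and $(\cdot)^T$. We put $\langle U,V\rangle=tr(U^TV)$ and use the associated norm for vectors and matrices. If $X,Y\ge0$, then $\langle X,Y\rangle=0$ is equivalent to $XY=0$. A possibly nonsymmetric matrix $A$ is called positive semidefinite if $A+A^T\ge0$. For such a matrix,
$$w^TAw=0\ \Longrightarrow\ A^Tw=-Aw. \tag{1}$$

Put $L_{A,B}(X)=AXB^T+BXA^T$. Since $L_{A,B}=M_{A+B/2}-M_{A-B/2}$, these *generalized Lyapunov transformations* are exactly the operators of type $(1,1)$. The operator $\frac12L_{A,B}$ represents the bilinear form $\langle AXB^T,Y\rangle$ on $S^n$. Such forms span all bilinear forms, so every operator has a type.

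All inputs are rational and written in binary, and all reductions are polynomial-time many-one reductions. The class $\exists\mathbb R$ consists of the problems reducible to real solvability of a system of polynomial equations and inequalities, and $\forall\mathbb R$ consists of their complements. One has $\text{co-NP}\subseteq\forall\mathbb R\subseteq\mathrm{PSPACE}$; see [13].

Call a family $G_1,\dots,G_m\in\mathbb R^{k\times k}$ *anisotropic* if the equations $x^TG_ix=0$, $1\le i\le m$, have no common solution $x\neq0$.

**Theorem 2.1.** ([12]) *It is $\exists\mathbb R$-complete to decide whether finitely many polynomials of degree at most two have a common zero in the closed unit ball.*

Homogenize these polynomials with a variable $x_0$ and add the equation $\|x\|^2+\|s\|^2=x_0^2$, where $s$ consists of one or two new variables. Every nonzero solution then has $x_0\ne0$. Hence *deciding anisotropy is $\forall\mathbb R$-complete, even for symmetric matrices of even order*.

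**Theorem 2.2.** ([2]; see [8] for the bit complexity) *For fixed $m$, anisotropy of $m$ matrices can be decided in polynomial time.*

**Theorem 2.3.** ([9]) *If zero is the only solution of both $SDLCP(T,0)$ and $SDLCP(T,I)$, then $T$ is a $Q$-operator.*

By LMI we mean the problem of deciding whether some linear combination of given $G_1,\dots,G_m\in S^k$ is positive definite. By separation, this holds exactly when
$$Z\ge0,\quad \langle G_i,Z\rangle=0\ \ (1\le i\le m)\quad\Longrightarrow\quad Z=0. \tag{2}$$
We know of no polynomial-time algorithm for LMI in the bit model; see [11] for background.

**Lemma 2.4.** *Let $T=\sum_iM_{A_i}$ and $X\ge0$.*

*(a) $X$ solves $SDLCP(T,0)$ if and only if $XA_iX=0$ for all $i$.*

*(b) $T$ is an $R_0$-operator if and only if the $A_i$ are anisotropic. In that case $T$ is a $Q$-operator.*

*(c) $X$ solves $SDLCP(-T,0)$ if and only if $T(X)=0$, that is, $A_iX=0$ for all $i$.*

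**Proof.** We have $T(X)\ge0$ and $\langle X,T(X)\rangle=\sum_i\|X^{1/2}A_iX^{1/2}\|^2$, which gives (a). Thus every vector in the range of a solution is a common zero of the forms $x^TA_ix$, and every common zero $x$ gives the solution $xx^T$. Since $T(X)+I$ is positive definite, only zero solves $SDLCP(T,I)$, and Theorem 2.3 completes (b). Part (c) holds because every summand $A_iXA_i^T$ is positive semidefinite. □

**Lemma 2.5.** *All the problems in the table belong to $\forall\mathbb R$.*

**Proof.** A rational basis of the relevant subspace $M$ is given or can be computed in polynomial time. The property fails exactly when there are real matrices $U,V$ and $X\in M$ with $X=UU^T$, $T(X)=VV^T$, $\langle X,T(X)\rangle=0$ and $tr(X)=1$. □

## 3. GENERALIZED LYAPUNOV TRANSFORMATIONS

We first note what is special about $L_A$ and $S_A$ among operators of type $(1,1)$. If $T$ is either of them, $X$ solves $SDLCP(T,0)$ and $Y=T(X)$, then $XY=0$ gives $\langle Y,Y\rangle=\langle T(X),Y\rangle\le0$. The solutions therefore form the convex cone $\{X\ge0:T(X)=0\}$.

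As $N(T)\perp R(T^T)$, it follows that $L_A$ and $S_A$ are $R_\dagger$-operators for every $A$. The necessary conditions stated for these two maps in Theorem 4.19 of [14] therefore do not hold in general. We make no use of that theorem.

For general $L_{A,B}$ the solution set is far from convex, as the next construction shows.

**Definition 3.6.** *Let $G_1,\dots,G_m\in\mathbb R^{k\times k}$ and $n=(m+1)k$. Write $w\in\mathbb R^n$ as $(w_0,\dots,w_m)$ with $w_i\in\mathbb R^k$. Let $\Pi_i$ be the orthogonal projection of $\mathbb R^n$ onto the $i$th block, and put*
$$C=\sum_{i=0}^m(i+1)\Pi_i,\qquad Jx=(x,\dots,x)\quad(x\in\mathbb R^k).$$
*Define $F\in\mathbb R^{n\times n}$ by*
$$(Fw)_0=\sum_{i=1}^m\left(w_0-w_i-G_i^Tw_i\right),\qquad (Fw)_i=w_i-w_0+G_iw_0\quad(1\le i\le m),$$
*and set $T_G=L_{FC,F}=M_F\circ L_C$.*

Direct calculation gives
$$w^TFw=\sum_{i=1}^m\|w_i-w_0\|^2,\qquad FJx=\Big(-\sum_{i=1}^mG_i^Tx,\ G_1x,\dots,G_mx\Big). \tag{3}$$
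In particular, $F$ is positive semidefinite.

**Theorem 3.7.** *Suppose that $\bigcap_iN(G_i)=\{0\}$. Then $F$ and $T_G$ are invertible, and the injective linear map $Z\mapsto L_C^{-1}(JZJ^T)$ carries*
$$\{Z\in S^k:\ Z\ge0,\ ZG_iZ=0\text{ for all }i\}$$
*onto the solution set of $SDLCP(T_G,0)$. In particular, $T_G$ is an $R_0$-operator if and only if the $G_i$ are anisotropic.*

**Proof.** If $Fw=0$, then (3) gives $w=Jx$ with $G_ix=0$ for all $i$, so $w=0$. The operator $L_C$ is invertible, with
$$L_C^{-1}(W)=\int_0^\infty e^{-tC}We^{-tC}\,dt=\sum_{i,j=0}^m\frac{\Pi_iW\Pi_j}{i+j+2}. \tag{4}$$
Hence $T_G$ is invertible.

Let $X\in S^n$ and $W=L_C(X)$. Then $T_G(X)=FWF^T\ge0$ if and only if $W\ge0$. In that case (4) yields $X\ge0$ and
$$\langle X,T_G(X)\rangle=\int_0^\infty\big\|W^{1/2}e^{-tC}FW^{1/2}\big\|^2dt .$$
Now $e^{-tC}=\sum_ie^{-(i+1)t}\Pi_i$, and these exponentials are linearly independent. So $X$ is a solution if and only if
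$$W\ge0,\qquad W\Pi_iFW=0\quad(0\le i\le m). \tag{5}$$
Adding the equations gives $WFW=0$. By (3), $R(W)\subseteq R(J)$, so that $W=JZJ^T$ with $Z\ge0$. Again by (3), $J^T\Pi_iFJ=G_i$ for $i\ge1$ and $J^T\Pi_0FJ=-\sum_iG_i^T$. For such $W$, (5) is therefore equivalent to $ZG_iZ=0$ for all $i$. The last assertion follows from Lemma 2.4. □

**Corollary 3.8.** *Let $V\subseteq\mathbb R^k$, $k\ge2$, be the common zero set of finitely many quadratic forms. There is an invertible $L_{A,B}$ such that the solution set of $SDLCP(L_{A,B},0)$ is linearly isomorphic to $\{xx^T:x\in V\}$.*

**Proof.** Apply Theorem 3.7 to the matrices of the forms together with a basis of the skew-symmetric matrices. The latter have no common nonzero null vector, and $ZKZ=0$ holds for all skew-symmetric $K$ exactly when $Z$ has rank at most one. □

To treat the $Q$-property, we need to turn a nonzero homogeneous solution into an unsolvable problem. We use a matrix $Q$ with a single negative eigenvalue, in analogy with the vector with a single negative entry in Murty's argument for nonnegative matrices [10]. The case $m=0$ of the next lemma is contained in [1].

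**Lemma 3.9.** *Let $A_0,\dots,A_m\in\mathbb R^{n\times n}$, with $A_0$ positive semidefinite. Suppose that $w^TA_lw=0$ for all $l$ and that*
$$A_0w,\dots,A_mw,\ A_1^Tw,\dots,A_m^Tw$$
*are linearly independent. Then $\Psi=\sum_lM_{A_l}$ is not a $Q$-operator.*

**Proof.** Put $a_l=A_lw$ for $l\ge0$ and $b_l=A_l^Tw$ for $l\ge1$. These vectors lie in $w^\perp$. For invertible $S$, replacing $A_l$ by $S^TA_lS$ and $w$ by $S^{-1}w$ preserves the hypotheses. It replaces $\Psi$ by $M_{S^T}\Psi M_S$, which does not affect the $Q$-property, and it replaces $a_l,b_l$ by $S^Ta_l,S^Tb_l$. Take as the columns of $S^{-T}$ the vector $w/\|w\|^2$, followed by a basis of $w^\perp$ containing all the $a_l$ and $b_l$. We may thus assume that $w,a_0,\dots,a_m,b_1,\dots,b_m$ are orthonormal.

Set $c=(\sum_l\|A_l\|^2)^{1/2}$, $t=20c$ and
$$Q=t(I-ww^T)-wa_0^T-a_0w^T .$$
Suppose that $W$ solves $SDLCP(\Psi,Q)$. Since $w^TQw=0$ and $Qw\ne0$, the matrix $Q$ is not positive semidefinite, so $W\neq0$.

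Every $v\in R(W)$ satisfies $(\Psi(W)+Q)v=0$, and hence $v^TQv\le0$. As $Q$ is positive definite on $w^\perp$, we get $R(W)\cap w^\perp=\{0\}$. Thus $W=\rho vv^T$, with $\rho>0$, $v=w+z$ and $z\perp w$. The inequality $v^TQv\le0$ gives
$$t\|z\|^2\le2a_0^Tz,\qquad\text{and so}\qquad\|z\|\le2/t. \tag{6}$$

Let $\theta_l=\rho\,v^TA_lv$ and $H=\sum_l\theta_lA_l$. Then $\theta_0\ge0$, $\|H\|\le c\|\theta\|$ and $\Psi(W)v=Hv$. The equation $(\Psi(W)+Q)v=0$ reads
$$\sum_{l=0}^m\theta_la_l-a_0+Hz+tz-(a_0^Tz)w=0. \tag{7}$$
If $z=0$, then $\theta=0$ and (7) gives $a_0=0$. Hence $z\ne0$.

Project (7) onto the span of the $a_l$. With $e=(1,0,\dots,0)$, this gives
$$\|\theta-e\|\le(c\|\theta\|+t)\|z\|\le\tfrac1{10}\|\theta\|+2 .$$
It follows that $\|\theta\|\le4$, $\|H\|\le4c$ and $\|\theta-e\|\le2t\|z\|$. The vector $b=\sum_{l\ge1}\theta_lb_l$ therefore has norm at most $2t\|z\|$. Taking the inner product of (7) with $b$, we obtain
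$$b^Tz=-t^{-1}b^THz\le8c\|z\|^2 .$$

On the other hand, $H^Tw=b-\theta_0a_0$ by (1). The inner product of (7) with $w$, together with (6), gives
$$b^Tz=(1+\theta_0)\,a_0^Tz\ge10c\|z\|^2 .$$
This is a contradiction. □

**Theorem 3.10.** *For operators $L_{A,B}$, the $R_0$-, $R_\#$- and $R_\dagger$-properties are $\forall\mathbb R$-complete, and the $Q$- and $Q_0$-properties are $\forall\mathbb R$-hard. This remains true when $B$ is invertible and positive semidefinite (not necessarily symmetric) and $B^{-1}A$ is diagonal with positive diagonal entries.*

**Proof.** Let $G_1,\dots,G_m$ be rational matrices of even order $k$. Choose a skew-symmetric orthogonal integer matrix $\Omega$ and an integer $\tau>\max_i\|G_i\|$ of polynomial size, and replace each $G_i$ by $G_i+\tau\Omega$. The quadratic forms do not change, and now every $G_i$, as well as $\sum_iG_i$, is invertible.

The operator $T=T_G$ has the required form, with $B=F$ and $B^{-1}A=C$. It is invertible, so its $R_0$-, $R_\#$- and $R_\dagger$-properties coincide. By Theorem 3.7, they hold exactly when the $G_i$ are anisotropic. Since $T(I)=2FCF^T$ is positive definite, every $SDLCP(T,Q)$ is feasible, so the $Q$- and $Q_0$-properties coincide. In view of Theorem 2.1 and Lemma 2.5, it remains to show that $T$ is a $Q$-operator exactly when the $G_i$ are anisotropic.

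Define $\Psi(W)=F^TL_C^{-1}(W)F$. Given $Q$, put $\widehat Q=-\Psi(F^{-1}QF^{-T})$ and make the invertible affine substitution $T(X)+Q=FWF^T$. Then $\Psi(W)+\widehat Q=F^TXF$. Thus $X$ solves $SDLCP(T,Q)$ if and only if $W$ solves $SDLCP(\Psi,\widehat Q)$. As $Q\mapsto\widehat Q$ is bijective, $T$ is a $Q$-operator if and only if $\Psi$ is.

The matrix $\Gamma=(1/(i+j+2))_{i,j=0}^m$ is positive definite, being the Gram matrix of the functions $e^{-(i+1)t}$ on $(0,\infty)$. Choose a basis $c_0,\dots,c_m$ of $\mathbb R^{m+1}$ that is orthonormal for the inner product $u^T\Gamma^{-1}v$, with $c_0$ a positive multiple of the all-ones vector $\mathbf 1$. Then $\Gamma=\sum_lc_lc_l^T$. Writing $D(\varphi)=\sum_i\varphi_i\Pi_i$, we obtain from (4)
$$\Psi=\sum_{l=0}^mM_{A_l},\qquad A_l=F^TD(c_l).$$
Here $A_0$ is positive semidefinite. The equations $w^TA_lw=0$ hold for all $l$ exactly when $w^T\Pi_iFw=0$ for all $i$. By (3), this means that $w=Jx$ with $x^TG_ix=0$ for all $i$. So if the $G_i$ are anisotropic, then $\Psi$ is a $Q$-operator by Lemma 2.4(b).

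Otherwise, take such a vector $w=Jx$ with $x\neq0$. We verify the independence required in Lemma 3.9. A linear relation among the vectors listed there has the form
$$F^TD(\varphi)w+D(\psi)Fw=0,\qquad \varphi\in\mathbb R^{m+1},\quad\psi\in\mathrm{span}\{c_1,\dots,c_m\}.$$
Take the inner product with $D(\varphi)w$. The second term contributes $\sum_i\varphi_i\psi_i\,w^T\Pi_iFw=0$. By (3), the first contributes $\sum_i(\varphi_i-\varphi_0)^2\|x\|^2$. Hence $\varphi=\varphi_0\mathbf 1$.

By (1), the relation now becomes $D(\psi-\varphi_0\mathbf 1)Fw=0$. Every block of $Fw$ is nonzero, by (3) and the invertibility arranged above, so $\psi=\varphi_0\mathbf 1$. Since $\mathbf 1\notin\mathrm{span}\{c_1,\dots,c_m\}$, we get $\varphi=\psi=0$. By Lemma 3.9, $\Psi$ is not a $Q$-operator. □

For the $Q$- and $Q_0$-properties we claim only hardness. Their definitions involve an alternation of quantifiers, and we do not know whether they lie in $\forall\mathbb R$.

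## 4. SINGULAR OPERATORS AND THE CLASSIFICATION

When all terms have the same sign and their number is fixed, Lemma 2.4 and Theorem 2.2 make the $R_0$-property tractable. Any further difficulty of the $R_\#$-property must come from the range. The range of a single term is simply
$$R(M_A)=\{X\in S^n: R(X)\subseteq R(A)\}. \tag{8}$$
We show that the range of a sum of two terms can express arbitrary linear equations. The first step rewrites such equations as orthogonality relations, by the familiar device of adding squared lengths along mutually orthogonal auxiliary vectors.

**Lemma 4.11.** *Given rational $G_1,\dots,G_m\in S^k$, one can compute in polynomial time an integer $h\ge k$ and rational vectors $a_1,b_1,\dots,a_r,b_r\in\mathbb R^h$ such that the cone*
$$\mathcal K=\{U\in S^h:\ U\ge0,\ a_j^TUb_j=0\ \ (1\le j\le r)\}$$
*has the following properties.*

*(a) If $0\ne U\in\mathcal K$, then the leading $k\times k$ block $Z$ of $U$ is nonzero and $\langle G_i,Z\rangle=0$ for all $i$.*

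*(b) If $Z\ge0$ and $\langle G_i,Z\rangle=0$ for all $i$, then $Z\oplus\Lambda\in\mathcal K$ for some diagonal matrix $\Lambda$.*

**Proof.** Each $G_i$ is a rational combination of matrices $gg^T$, where $g$ is a standard basis vector or a sum of two of them. Using $\gamma=(\frac{\gamma+1}2)^2-(\frac{\gamma-1}2)^2$ for the coefficients, we can write
$$G_i=\sum_{s\in I_i}\sigma_sg_sg_s^T,$$
with rational $g_s$, signs $\sigma_s=\pm1$, and disjoint index sets $I_i$ of size $O(k^2)$. Enlarge $\mathbb R^k$ to $\mathbb R^h$ by one new standard basis vector $f_s$ for each index $s$. Define $\mathcal K$ by the relations
$$f_s^TUf_{s'}=0\ \ (s\ne s'),\qquad (f_s+g_s)^TU(f_s-g_s)=0,\qquad\Big(\sum_{s\in I_i}f_s\Big)^TU\Big(\sum_{s\in I_i}\sigma_sf_s\Big)=0 .$$
The first two groups say that the trailing block of $U$ is diagonal with entries $g_s^TZg_s$. Given these, the third says that $\langle G_i,Z\rangle=0$. If $Z=0$, then $U\ge0$ has zero diagonal and vanishes. Both assertions follow. □

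With this notation, put $d=2r+3h$, and define $E\in\mathbb R^{d\times h}$ and $D\in\mathbb R^{d\times d}$ by
$$Eu=(a_1^Tu,\,b_1^Tu,\dots,a_r^Tu,\,b_r^Tu,\ u,\ u,\ u),$$
$$D=\mathrm{diag}\big(1,-1,2,-\tfrac12,\dots,r,-\tfrac1r\big)\oplus(r+1)I_h\oplus(r+2)I_{2h}.$$
The operator $I+M_D$ multiplies the entry in position $(s,s')$ by $1+D_{ss}D_{s's'}$. This factor vanishes exactly when $\{s,s'\}=\{2j-1,2j\}$ for some $j\le r$. Therefore, for $U\ge0$,
$$EUE^T\in R(I+M_D)\iff U\in\mathcal K. \tag{9}$$
The $2h$ columns of $E$ and $DE$ are linearly independent, because $Eu+DEu'=0$ forces $u+(r+1)u'=u+(r+2)u'=0$.

**Theorem 4.12.** *For operators $M_A+M_B$, the $R_\#$-property and the $R_\dagger$-property are $\forall\mathbb R$-complete.*

**Proof.** Let $G_1,\dots,G_m\in S^k$ be rational, and put $H=I_k\oplus(-1)$. We claim that the $G_i$ fail to be anisotropic exactly when there is $Z\in S^{k+1}$ with
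$$0\ne Z\ge0,\qquad ZHZ=0,\qquad\langle G_i\oplus0,Z\rangle=0\quad(1\le i\le m). \tag{10}$$
Indeed, $ZHZ=0$ implies that $R(Z)$ meets the hyperplane $\mathbb R^k\oplus0$ only in zero. So $Z=zz^T$ with $z=(x,s)$ and $s^2=\|x\|^2>0$, and then $x^TG_ix=0$ for all $i$. Conversely, a common zero $x\ne0$ gives such a matrix, with $z=(x,\|x\|)$.

Apply Lemma 4.11 to the matrices $G_i\oplus0$, form $E$ and $D$, and let $\widetilde H=H\oplus0\in S^h$. Complete the columns of $E$ and $DE$, in this order, to an invertible rational matrix $S$. Put
$$K=\begin{pmatrix}\widetilde H\\ I_h\\0\end{pmatrix}\in\mathbb R^{(d-h)\times h},\qquad A=S^{-T}\begin{pmatrix}0&-K^T\\K&I_{d-h}\end{pmatrix}S^{-1}.$$
Then $x^TAx=0$ if and only if $x\in R(E)$. Together with the injectivity of $K$, this shows that $A$ is invertible. Reading off blocks of $S^TAS$, we also have $E^TAE=0$ and $E^TDAE=\widetilde H$.

Let $T=M_A+M_{DA}=(I+M_D)\circ M_A$, so that $R(T)=R(I+M_D)$. By Lemma 2.4(a), $X\ge0$ solves $SDLCP(T,0)$ exactly when $XAX=XDAX=0$. The first equation is equivalent to $X=EUE^T$ for some $U\ge0$, and the second then becomes $U\widetilde HU=0$. By (9), $T$ fails to be an $R_\#$-operator exactly when some nonzero $U\in\mathcal K$ satisfies $U\widetilde HU=0$.

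The leading block of such a matrix $U$ satisfies (10), by Lemma 4.11(a). Conversely, if $Z$ satisfies (10), then Lemma 4.11(b) supplies such a matrix $U=Z\oplus\Lambda$. Thus $T$ is an $R_\#$-operator if and only if the $G_i$ are anisotropic.

Finally, $T^T=M_{A^T}+M_{(DA)^T}$ has the same homogeneous solutions as $T$, by Lemma 2.4(a). Hence $T^T$ is an $R_\dagger$-operator if and only if $T$ is an $R_\#$-operator. Theorem 2.1 and Lemma 2.5 finish the proof. □

**Theorem 4.13.** *LMI reduces to the $R_\#$-property for operators $-M_A-M_B$.*

**Proof.** Given $G_1,\dots,G_m\in S^k$, form $\mathcal K$, $E$ and $D$. Choose a rational matrix $A$ of order $d+h$ with $N(A)=R(E)\oplus0$ and $R(A)=\mathbb R^d\oplus0$. This is possible because these subspaces have dimensions $h$ and $d$. Put $B=(D\oplus0)A$ and $T=-M_A-M_B$.

By (8), $R(T)=\{X\oplus0:X\in R(I+M_D)\}$. By Lemma 2.4(c), the solutions of $SDLCP(T,0)$ are the matrices $EUE^T\oplus0$ with $U\ge0$. So (9) shows that $T$ is an $R_\#$-operator if and only if $\mathcal K=\{0\}$. By Lemma 4.11, this is condition (2). □

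We can now complete the classification.

**Theorem 4.14.** *Fix $p,q\ge0$ with $p+q\ge1$, and consider operators of type $(p,q)$ given by rational matrices.*

*(a) The $R_0$-property is decidable in polynomial time if $pq=0$, and is $\forall\mathbb R$-complete otherwise.*

*(b) The $R_\#$-property is decidable in polynomial time if $p+q=1$, is polynomial-time equivalent to LMI if $p=0$ and $q\ge2$, and is $\forall\mathbb R$-complete otherwise.*

*(c) The $R_\dagger$-property always holds if $p=0$, is decidable in polynomial time if $(p,q)=(1,0)$, and is $\forall\mathbb R$-complete otherwise.*

*(d) The $R_0$-property relative to a subspace given by a rational basis is polynomial-time equivalent to LMI if $p=0$, and is $\forall\mathbb R$-complete otherwise.*

**Proof.** Membership in $\forall\mathbb R$ is Lemma 2.5. Lower bounds pass to larger types on adding zero terms. Theorems 3.10, 4.12 and 4.13 thus give all the lower bounds in (a), (b) and (c).

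For the lower bound in (d) with $p\ge1$, use the operator $M_H$ and the subspace defined by the linear equations in (10). For $p=0$, use the zero operator and the subspace defined by the linear equations in (2).

It remains to prove the other upper bounds. Let $q=0$. The $R_0$-property is decidable in polynomial time by Lemma 2.4(b) and Theorem 2.2. If also $p=1$, then (8) and Lemma 2.4(a) show that $M_A$ is an $R_\#$-operator exactly when $A$ is definite on $R(A)$, and an $R_\dagger$-operator exactly when $A$ is definite on $R(A^T)$. These are Theorems 4.16 and 4.20 of [14], and both conditions can be tested by Gaussian elimination.

Let $p=0$. By Lemma 2.4(c), the homogeneous solutions are the positive semidefinite matrices in $N(T)$. The $R_0$-property therefore means that $\bigcap_jN(B_j)=\{0\}$, and the $R_\dagger$-property always holds. The $R_0$-property relative to $M$ is condition (2) for a spanning set of $(N(T)\cap M)^\perp$, so it reduces to LMI. This includes the case $M=R(T)$. When $q=1$, (8) shows that the $R_\#$-property means $N(B_1)\cap R(B_1)=\{0\}$. This says that $B_1$ has a group inverse, which is a rank test. □

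## 5. THE $P$-PROPERTY AND GLOBAL UNIQUENESS

We end with the two uniqueness properties of Gowda and Song [7]. An operator $T$ has the *$P$-property* if $XT(X)=T(X)X\le0$ implies $X=0$. It has the *$GUS$-property* if every $SDLCP(T,Q)$ has exactly one solution. It is shown in [7] that $GUS\Rightarrow P\Rightarrow Q$.

The two properties agree when $T$ is *monotone*, that is, when $\langle T(X),X\rangle\ge0$ for all $X$. We recall the standard argument. Two solutions $X_1,X_2$ of one problem, with $Y_i=T(X_i)+Q$, satisfy
$$0\le\langle X_1-X_2,Y_1-Y_2\rangle=-\langle X_1,Y_2\rangle-\langle X_2,Y_1\rangle .$$
Hence $X_iY_j=0$ for all $i,j$. So $(X_1-X_2)\,T(X_1-X_2)=0$, and the $P$-property gives $X_1=X_2$.

**Theorem 5.15.** *The $P$-property and the $GUS$-property are $\forall\mathbb R$-complete. This remains true for monotone operators of type $(12,12)$.*

**Proof.** Failure of the $P$-property is an existential statement of polynomial size. By the implications above, the $GUS$-property fails exactly when the $P$-property fails or some $SDLCP(T,Q)$ has two solutions. Thus both problems lie in $\forall\mathbb R$.

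Given rational $G_1,\dots,G_m\in S^k$, put $G=G_1\oplus\dots\oplus G_m$. Let $C_1=\mathrm{diag}(1,\dots,m)$, and let $C_2$ be the matrix of a cyclic permutation of length $m$. For $Z\in\mathbb R^{km\times m}$, define
$$\Delta_j(Z)=(C_j\otimes I_k)Z-ZC_j\qquad(j=1,2).$$
The equation $\Delta_1(Z)=0$ confines the $i$th column of $Z$ to the $i$th block, and $\Delta_2(Z)=0$ then makes these blocks equal. So both equations hold exactly when $Z=I_m\otimes x$ for some $x\in\mathbb R^k$.

Partition symmetric matrices of order $km+2m$ into blocks according to the sizes $km,m,m$. Define $T$ by
$$\begin{aligned}\langle T(X),Y\rangle={}&\langle X,Y\rangle-2\langle X_{12},Y_{12}\rangle+\sum_{j=1}^2\langle\Delta_j(X_{12}),\Delta_j(Y_{12})\rangle\\&+2\langle GX_{12},Y_{13}\rangle-2\langle X_{13},GY_{12}\rangle .\end{aligned}$$
When expanded, the right side is a sum of twelve terms $\langle AXB^T,Y\rangle$ with rational $A,B$. Hence $T$ has type $(12,12)$.

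For $Y=X$ the last two terms cancel, so $T$ is monotone. Moreover, $\langle T(X),X\rangle=0$ exactly when $X_{12}=X_{21}^T=I_m\otimes x$ for some $x$ and all other blocks of $X$ vanish. For such $X$, the matrix $T(X)$ has $(1,3)$ block $GX_{12}$, the transpose of this as its $(3,1)$ block, and zeros elsewhere. The only block of $XT(X)$ that can be nonzero is therefore the $(2,3)$ block,
$$X_{12}^TGX_{12}=\mathrm{diag}(x^TG_1x,\dots,x^TG_mx).$$

Suppose that $X\neq0$ and $XT(X)=T(X)X\le0$. By monotonicity this product has zero trace, so it vanishes. Then $X$ has the form just described, and $x$ is a nonzero common zero of the quadratic forms. Conversely, such a zero gives $X\ne0$ with $XT(X)=T(X)X=0$. Thus $T$ has the $P$-property, equivalently the $GUS$-property, if and only if the $G_i$ are anisotropic. Theorem 2.1 completes the proof. □

## REFERENCES

[1] Balaji, R., "Characterization of Q-property for multiplicative transformations in semidefinite linear complementarity problems", *Linear Algebra Appl.*, 435 (2011) 2175–2187.

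[2] Barvinok, A.I., "Feasibility testing for systems of real quadratic equations", *Discrete Comput. Geom.*, 10 (1993) 1–13.

[3] Bhimasankaram, P., Murthy, A.L.N., Murthy, G.S.R. and Parthasarathy, T., *Complementarity problems and positive definite matrices*, Research Report, Indian Statistical Institute, Hyderabad, 2000 (revised 2001).

[4] Coxson, G.E., "The P-matrix problem is co-NP-complete", *Math. Program.*, 64 (1994) 173–178.

[5] Gaubert, S. and Qu, Z., "Checking the strict positivity of Kraus maps is NP-hard", arXiv:1402.1429, 2014.

[6] Gowda, M.S. and Parthasarathy, T., "Complementarity forms of theorems of Lyapunov and Stein, and related results", *Linear Algebra Appl.*, 320 (2000) 131–144.

[7] Gowda, M.S. and Song, Y., "On semidefinite linear complementarity problems", *Math. Program.*, 88 (2000) 575–587.

[8] Grigoriev, D. and Pasechnik, D.V., "Polynomial-time computing over quadratic maps I: sampling in real algebraic sets", *Comput. Complexity*, 14 (2005) 20–52.

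[9] Karamardian, S., "An existence theorem for the complementarity problem", *J. Optim. Theory Appl.*, 19 (1976) 227–232.

[10] Murty, K.G., "On the number of solutions to the complementarity problem and spanning properties of complementary cones", *Linear Algebra Appl.*, 5 (1972) 65–108.

[11] Ramana, M.V., "An exact duality theory for semidefinite programming and its complexity implications", *Math. Program.*, 77 (1997) 129–162.

[12] Schaefer, M., "Realizability of graphs and linkages", in: Pach, J. (ed.), *Thirty Essays on Geometric Graph Theory*, Springer, 2013, 461–482.

[13] Schaefer, M., Cardinal, J. and Miltzow, T., "The existential theory of the reals as a complexity class: a compendium", arXiv:2407.18006, 2024.

[14] Sivakumar, K.C., "A class of singular $R_0$-matrices and extensions to semidefinite linear complementarity problems", *Yugosl. J. Oper. Res.*, 23 (2013) 163–172.

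[15] Sivakumar, K.C., "A complementarity property of rank-one multiplicative maps", arXiv:2609.37197, 2026.

[16] Tseng, P., "Co-NP-completeness of some matrix classification problems", *Math. Program.*, 88 (2000) 183–192.
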